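\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\wsep}{w_{\mathrm{sep}}}

\begin{document}
\title{Detecting Mutual Excitations in Hawkes Processes: A Short Proof by Thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mossel and Sridhar proved that the dependency graph of a sparse, non-stationary Hawkes process on $n$ nodes can be recovered from a trajectory of length $\mathrm{poly}\log(n)$ by counting short patterns of events. We give a short proof of their theorem, for the same algorithm and the same parameters. We generate the process by thinning Poisson processes of logarithmic rate $\Lambda$, and observe that the Hawkes rates would stay below $\Lambda$ even if no point were discarded. The analysis then reduces to one Chernoff bound, one calculation with uniform random variables, and Azuma's inequality. The proof also shows that one of the two statistics in the algorithm is redundant, and that observation time $\log^{22}(n)$ can replace $\log^{100}(n)$.
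\end{abstract}

\section{Introduction}

In a multivariate Hawkes process \cite{hawkes}, each event raises the rate of later events at some nodes of a network. One would like to recover this network from the event times. The task is delicate when the baseline rates and delay kernels drift in an unknown way, because two nodes that do not interact may then be active at the same times.

Mossel and Sridhar \cite{MS} solved this problem for sparse networks. For each pair of nodes $i,j$, their algorithm counts the patterns $ij$, $ji$, $iij$, $iji$ and $jii$ in consecutive short time bins. The algorithm is simple, but its analysis takes twelve lemmas. The maximum rate is bounded using stopped continuous-time martingales, Freedman's inequality and estimates on the oscillation of these martingales. The probability of a pattern is found by induction on its length, from five further lemmas on waiting times and short-term changes in the rates.

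\emph{Contributions.} We prove the same theorem with three short lemmas and no auxiliary ones. Let each node receive proposed events at a constant rate $\Lambda$, and accept a proposal with probability equal to the current Hawkes rate divided by $\Lambda$. This produces the Hawkes process for as long as no rate exceeds $\Lambda$. To check that none does, \emph{accept every proposal}. Doing so only increases the rates, and it removes the feedback: each rate becomes a linear function of independent Poisson processes. By the stability assumption, its mean is at most $(1-\eta)\Lambda+O(1)$ for a constant $\eta>0$. A Chernoff bound therefore keeps it below $\Lambda$, once $\Lambda$ is logarithmically large.

The same construction gives the probability of a pattern directly. Up to a negligible error, the pattern occurs when the nearby proposals spell it and all of them are accepted. Finally, we replace the case analysis of \cite{MS} by a choice of order for the two endpoints of an edge. This shows that the triples alone detect every edge.

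\emph{Related work.} The model, the algorithm and the formulas in Section \ref{sec:alg} are due to \cite{MS}. So is the plan of combining a rate bound, a short-time expansion and Azuma's inequality. Our contribution is the proofs of the first two of these steps, where most of the work in \cite{MS} lies, and the choice of order at the end.

Thinning goes back to Lewis and Shedler \cite{LS} and Ogata \cite{ogata}; we use the Poisson embedding of Br\'emaud and Massouli\'e \cite{BM}. The closest precedent for our pattern calculation is the work of De Santis, Galves, Nappo and Piccioni \cite{DGNP}, who use thinning to study three consecutive time slots in a neuronal model. There the rates are bounded by assumption. Domination by a homogeneous Poisson process is likewise used in \cite{CSSW} for Hawkes processes with bounded rates. For unbounded rates, exponential tail bounds are usually derived from the cluster representation; see, e.g., \cite{RvS,leblanc}. Short patterns of Poisson clock rings are also central to learning from Glauber dynamics \cite{BGS,GMM}.

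After \cite{MS}, Linkerh\"agner et al.\ \cite{LBBHD} showed that time of order $\log n$ is necessary and sufficient for stationary, weakly coupled processes with a known exponential kernel. Their upper bound does not cover the present model.

\emph{Notation.} We write $[n]=\{1,\dots,n\}$, and $N_i[s,t)$ for the number of events at $i$ in $[s,t)$. Asymptotic notation refers to $n\to\infty$ and is uniform over nodes and times. Implied constants depend only on the constants in Assumptions \ref{as:baseline}--\ref{as:mutual}.

\emph{Organization.} Section \ref{sec:models} states the assumptions and the theorem, Section \ref{sec:alg} recalls the algorithm, and Section \ref{sec:analysis} derives its correctness from the three lemmas. Section \ref{sec:conclusion} has closing comments. The lemmas are proved in the Appendix.

\section{Models and results}
\label{sec:models}

\subsection{The Hawkes process}

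Let $N_1,\dots,N_n$ be point processes on $[0,\infty)$ without simultaneous events, in which $N_i$ has the conditional rate
\begin{equation}
\label{eq:hawkes}
\lambda_i(t)=\mu_i(t)+\sum_{j=1}^n w_{ij}\int_{[0,t)}\phi_{ij}(t,s)\,dN_j(s).
\end{equation}
Here $\mu_i$, $w_{ij}$ and $\phi_{ij}$ are deterministic, non-negative and unknown. We adopt the hypotheses of \cite{MS}. They are required for all $i,j\in[n]$ and $t\ge s\ge0$, with positive constants $\mu_{\min}$, $\mu_{\max}$, $\eta$, $L$, $w_{\min}$, $w_{\max}$, $\wsep$ that do not depend on $n$.

\begin{assumption}[Baseline rates]
\label{as:baseline}
$\mu_{\min}\le\mu_i(t)\le\mu_{\max}$.
\end{assumption}

\begin{assumption}[Delay kernels]
\label{as:delay}
The kernel $\phi_{ij}$ is continuous and non-increasing in its first argument, and $\phi_{ij}(s,s)=1$.
\end{assumption}

\begin{assumption}[Stability]
\label{as:stability}
$\sum_{j} w_{ij}\int_0^t\phi_{ij}(t,s)\,ds\le1-\eta$.
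\end{assumption}

The bound $\mu_{\max}$ is implicit in \cite{MS}: it is not listed among the assumptions, but the lemmas there are stated in terms of it. We do not need the additional bound on each $\int_0^t\phi_{ij}(t,s)\,ds$ that is assumed in \cite{MS}.

\begin{assumption}[Smoothness]
\label{as:smooth}
$|\mu_i'(t)|\le L\mu_i(t)$ and $|\partial_t\phi_{ij}(t,s)|\le L\phi_{ij}(t,s)$.
\end{assumption}

We use smoothness only through the following consequence. For any locally finite configuration of events and any $t\le t'$,
\begin{equation}
\label{eq:slow}
e^{-L(t'-t)}\le\frac{\lambda_i(t')}{\lambda_i(t)+\sum_j w_{ij}N_j[t,t')}\le e^{L(t'-t)}.
\end{equation}
Indeed, each new event at $j$ adds to \eqref{eq:hawkes} a term with initial value $w_{ij}$, and every term, old or new, has logarithmic derivative in $[-L,L]$.

\begin{assumption}[Mutual excitations]
\label{as:mutual}
Every nonzero $w_{ij}$ lies in $[w_{\min},w_{\max}]$, and $w_{ii}-w_{ij}\ge\wsep$ whenever $j\ne i$.
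\end{assumption}

\begin{assumption}[Sparsity]
\label{as:sparse}
Each row of the matrix $(w_{ij})$ has at most $d$ nonzero entries, where $d\ge1$.
\end{assumption}

\subsection{Recovering the dependency graph}

The dependency graph $G^*$ joins distinct nodes $i,j\in[n]$ when $w_{ij}+w_{ji}>0$.

\begin{theorem}[{\cite[Theorem II.7]{MS}}]
\label{thm:main}
Let $d$ be bounded and $T=\log^{100}(n)$. From the events in $[0,T]$ one can compute a graph that equals $G^*$ with probability $1-o(1)$.
\end{theorem}

We prove the more precise Theorem \ref{thm:alg} below, which specifies the estimator and allows $d$ to grow.

\section{Estimation algorithm}
\label{sec:alg}

\subsection{Analysis of pairs and triples}

Fix a bin width $\epsilon>0$. For a word $a=a_1\cdots a_k$ with letters in $[n]$, define
\begin{align*}
X_a(t)&:=\prod_{\ell=1}^k\mathbf{1}\bigl(N_{a_\ell}[t+(\ell-1)\epsilon,\,t+\ell\epsilon)=1\bigr),\\
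x_a(t)&:=\prod_{\ell=1}^k\Bigl(\lambda_{a_\ell}(t)+\sum_{m<\ell}w_{a_\ell a_m}\Bigr).
\end{align*}
Thus $X_a(t)$ indicates that the pattern $a$ starts at time $t$. Lemma \ref{lem:pattern} will show that its conditional mean is close to $\epsilon^k x_a(t)$.

Two combinations of the $x_a$ are linear in the rates. Suppressing $t$, the first is
\begin{equation}
\label{eq:pair}
\alpha:=x_{ij}-x_{ji}=w_{ji}\lambda_i-w_{ij}\lambda_j.
\end{equation}
For the second, the definition of $x_a$ gives
\begin{align*}
x_{iij}-x_{iji}&=\lambda_i\bigl(\alpha+w_{ji}(w_{ii}-w_{ij})\bigr),\\
x_{iji}-x_{jii}&=(\lambda_i+w_{ii}+w_{ij})\,\alpha.
\end{align*}
Subtracting and using $w_{ji}\lambda_i=\alpha+w_{ij}\lambda_j$, we obtain
\begin{equation}
\label{eq:triple}
x_{iij}-2x_{iji}+x_{jii}=w_{ij}\bigl((w_{ii}-w_{ij})\lambda_j-2\alpha\bigr).
\end{equation}

\subsection{Algorithm description}

Let $\TT$ be any deterministic set of $K=(1+o(1))T/(3\epsilon)$ multiples of $\epsilon$ in $[0,T-3\epsilon]$. The formulas in \cite{MS} use consecutive multiples of $\epsilon$, while the accompanying text uses multiples of $3\epsilon$; both choices are allowed here. Define
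\begin{align*}
D^{(1)}_{ij}&:=\sum_{t\in\TT}\bigl(X_{ij}(t)-X_{ji}(t)\bigr),\\
D^{(2)}_{ij}&:=\sum_{t\in\TT}\bigl(X_{iij}(t)-2X_{iji}(t)+X_{jii}(t)\bigr).
\end{align*}

\begin{algorithm}[ht]
\caption{The test of Mossel and Sridhar \cite{MS}}
\label{alg}
\begin{algorithmic}[1]
\Require The events in $[0,T]$, a bin width $\epsilon$, a threshold $h$.
\State For all $i\ne j$, join $i$ and $j$ if
\begin{equation}
\label{eq:test}
\frac{|D^{(1)}_{ij}|}{T\epsilon}+\frac{|D^{(2)}_{ij}|}{T\epsilon^2}\ge h.
\end{equation}
\State Output the resulting undirected graph $\widehat G$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:alg}
Let $h=w_{\min}\wsep\mu_{\min}/8$, and suppose that $T\ge1$ and $\epsilon>0$ satisfy
\begin{equation}
\label{eq:regime}
\epsilon\,d^4\log^4(nT)\to0,\qquad \frac{T\epsilon^5}{\log n}\to\infty.
\end{equation}
Then the output of Algorithm \ref{alg} equals $G^*$ with probability $1-o(1)$. This remains true if the first term of \eqref{eq:test} is deleted.
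\end{theorem}

The values $T=\log^{100}(n)$ and $\epsilon=\log^{-17}(n)$ satisfy \eqref{eq:regime} whenever $d=o(\log^{13/4}n)$. This gives \cite[Theorem III.1]{MS}, and hence Theorem \ref{thm:main}. For bounded $d$, one may also take $T=\log^{22}(n)$ and $\epsilon=\log^{-4.1}(n)$. The test for $i,j$ reads only the bin counts at these two nodes. As in \cite{MS}, it therefore tolerates unobserved nodes and perturbations of event times within their bins.

\section{Analysis of Algorithm \ref{alg}}
\label{sec:analysis}

Assume \eqref{eq:regime} from now on, and set
\[
\Lambda:=3w_{\max}\eta^{-3}\log(nT).
\]
We use the standard Poisson embedding \cite{ogata,BM}. Let $\Pi_1,\dots,\Pi_n$ be independent Poisson processes of unit intensity on $[0,\infty)^2$. The Hawkes process is obtained by \emph{accepting} a point $(s,z)$ of $\Pi_i$, as an event at $i$ at time $s$, exactly when $z\le\lambda_i(s)$. Here $\lambda_i(s)$ is computed by \eqref{eq:hawkes} from the points accepted before time $s$.

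Call $(s,z)\in\Pi_i$ a \emph{proposal} at $i$, with \emph{mark} $z$, if $z\le\Lambda$. The proposal times form independent Poisson processes $P_1,\dots,P_n$ of rate $\Lambda$. Given these times, the marks are independent and uniform on $[0,\Lambda]$. The \emph{capped process} is obtained by applying the acceptance rule to the proposals only, in order of time.

If the functions $\lambda_i$ of the capped process are at most $\Lambda$ on $[0,T]$, then it coincides there with the Hawkes process. Indeed, at a first disagreement the two processes would have the same past, so the disputed point would satisfy $\Lambda<z\le\lambda_i(s)\le\Lambda$.

\emph{In the rest of the paper, $N_i$, $\lambda_i$ and all statistics refer to the capped process.} Our first lemma shows that this changes the probability of success by only $o(1)$.

\begin{lemma}
\label{lem:rate}
The event
\[
\cE:=\{\lambda_i(t)\le\Lambda-2w_{\max}\text{ for all }i\in[n],\ t\le T\}
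\]
has probability $1-o(1)$.
\end{lemma}

The proof, in Appendix \ref{app:rate}, replaces $N_j$ by $P_j$ in \eqref{eq:hawkes}. It does not use sparsity. The corresponding bound in \cite[Lemma IV.2]{MS} is $d^2\log^4(nT)$.

Let $\cF_t$ be generated by the proposals before time $t$, together with their marks. Each $\lambda_i(t)$ is $\cF_t$-measurable, and the proposals from time $t$ onward are independent of $\cF_t$.

\begin{lemma}
\label{lem:pattern}
Let $t\ge0$ and let $a$ be a word of length $k\in\{2,3\}$. On the event $\{\max_i\lambda_i(t)\le\Lambda-2w_{\max}\}$,
\[
\E[X_a(t)\mid\cF_t]=\epsilon^kx_a(t)+O\bigl((d\Lambda\epsilon)^{k+1}\bigr).
\]
\end{lemma}

This is proved in Appendix \ref{app:pattern} by comparing the marks of $k$ proposals with the $k$ factors of $x_a(t)$. Azuma's inequality then transfers the estimate to the time averages $\overline f:=K^{-1}\sum_{t\in\TT}f(t)$; see Appendix \ref{app:average}.

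\begin{lemma}
\label{lem:average}
With probability $1-o(1)$, every word $a$ of length $k\in\{2,3\}$ satisfies $\epsilon^{-k}\,\overline{X}_a=\overline{x}_a+o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
The time averages of \eqref{eq:pair} and \eqref{eq:triple} are
\begin{align*}
A_{ij}&:=w_{ji}\overline\lambda_i-w_{ij}\overline\lambda_j,\\
B_{ij}&:=w_{ij}\bigl((w_{ii}-w_{ij})\overline\lambda_j-2A_{ij}\bigr),
\end{align*}
where $\overline\lambda_i,\overline\lambda_j\ge\mu_{\min}$. Put $\kappa:=K\epsilon/T$, which tends to $1/3$. By Lemma \ref{lem:average}, with probability $1-o(1)$ we have, for all $i\ne j$,
\[
\frac{D^{(1)}_{ij}}{T\epsilon}=\kappa A_{ij}+o(1),\qquad
\frac{D^{(2)}_{ij}}{T\epsilon^2}=\kappa B_{ij}+o(1).
\]
If $i$ and $j$ are not adjacent in $G^*$, then $A_{ij}=B_{ij}=0$, and \eqref{eq:test} fails for large $n$.

If they are adjacent, order them so that $A_{ij}\le0$, which is possible since $A_{ji}=-A_{ij}$. Then $w_{ij}>0$, as otherwise $A_{ij}=w_{ji}\overline\lambda_i>0$. Hence $B_{ij}\ge w_{\min}\wsep\mu_{\min}=8h$, and the second term of \eqref{eq:test} alone is at least $8h/3-o(1)>h$.
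\end{proof}

\begin{remark}
It is noted in \cite{MS} that $|w_{ii}-w_{ij}|\ge\wsep$ suffices in Assumption \ref{as:mutual}. Our lemmas do not involve $\wsep$, and they give this variant for the full test \eqref{eq:test}, even if each pair is tested in only one order. As the proof in \cite{MS} also requires, take $w_{\min}\le1$ and $\wsep\le2$; these lower bounds can always be decreased. If $w_{ij}=0<w_{ji}$, then $A_{ij}\ge w_{\min}\mu_{\min}\ge4h$. If $w_{ij}>0$, then
\[
\wsep\mu_{\min}\le\Bigl|\frac{B_{ij}}{w_{ij}}+2A_{ij}\Bigr|\le\frac{2}{w_{\min}}\bigl(|A_{ij}|+|B_{ij}|\bigr).
\]
In both cases the left side of \eqref{eq:test} is at least $4h/3-o(1)$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

With high probability, the Hawkes process is a thinning of independent Poisson processes of logarithmic rate throughout the observation window. This fact follows from a Chernoff bound for those Poisson processes, and it makes the theorem of \cite{MS} elementary. We have not tried to optimize the exponent $22$. It would be interesting to find the least observation time for this model, and to compare it with the order $\log n$ of the stationary setting in \cite{LBBHD}.

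\appendix

\subsection{Accepting every proposal: Proof of Lemma \ref{lem:rate}}
\label{app:rate}

Fix $i$ and $t$, and let $f_j(s):=w_{ij}\phi_{ij}(t,s)\in[0,w_{\max}]$. Every event of the capped process is a proposal, so
\[
\lambda_i(t)\le\mu_{\max}+Y,\qquad Y:=\sum_j\int_{[0,t)}f_j\,dP_j.
\]
Let $\theta:=\eta/w_{\max}$. Since $\theta f_j\le\eta\le1$ and $e^y-1\le y+y^2$ on $[0,1]$, we have $e^{\theta f_j}-1\le(1+\eta)\theta f_j$. Campbell's formula for Poisson processes \cite[Section 3.2]{kingman} and Assumption \ref{as:stability} give
\[
\log\E e^{\theta Y}=\Lambda\sum_j\int_0^t\bigl(e^{\theta f_j(s)}-1\bigr)ds\le(1-\eta^2)\theta\Lambda.
\]
Put $\Lambda':=e^{-L\epsilon}(\Lambda-2w_{\max})$. As $\Lambda'-\mu_{\max}=(1-o(1))\Lambda$, Markov's inequality yields
\[
\p(\lambda_i(t)>\Lambda')\le e^{-(\eta^2-o(1))\theta\Lambda}=(nT)^{-3+o(1)}.
\]
By \eqref{eq:regime}, the interval $[0,T+\epsilon]$ contains at most $T^2$ multiples of $\epsilon$ for large $n$. So with probability $1-o(1)$, every $\lambda_i$ is at most $\Lambda'$ at all of them. For any $t\le T$, let $t'$ be the next multiple of $\epsilon$. The lower bound in \eqref{eq:slow} then gives $\lambda_i(t)\le e^{L\epsilon}\lambda_i(t')\le\Lambda-2w_{\max}$. \hfill\qedsymbol

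\subsection{The probability of a pattern: Proof of Lemma \ref{lem:pattern}}
\label{app:pattern}

Condition on $\cF_t$ throughout, and put $\delta:=d\Lambda\epsilon=o(1)$. The factors $r_\ell:=\lambda_{a_\ell}(t)+\sum_{m<\ell}w_{a_\ell a_m}$ of $x_a(t)$ are then fixed numbers in $[0,\Lambda]$.

Let $S$ consist of the letters of $a$ and all nodes $u$ with $w_{a_\ell u}>0$ for some $\ell$, so that $|S|\le3(d+1)$. Let $\cR$ be the event that, for each $\ell\le k$, the bin $[t+(\ell-1)\epsilon,t+\ell\epsilon)$ contains exactly one proposal at $a_\ell$ and none at the other nodes of $S$. Then
\[
\p(\cR)=(\Lambda\epsilon)^ke^{-k|S|\Lambda\epsilon}=(\Lambda\epsilon)^k(1+O(\delta)).
\]
If $X_a(t)=1$ and $\cR$ fails, then $S$ receives at least $k+1$ proposals in $[t,t+k\epsilon)$. Their number is Poisson with mean $O(\delta)$, so this has probability $O(\delta^{k+1})$.

Now condition also on $\cR$, and let $(s_\ell,z_\ell)$ be the proposal at $a_\ell$ in the $\ell$th bin. We have $X_a(t)=1$ exactly when all $k$ of these are accepted. If the first $\ell-1$ are accepted, they are the only events in $S$ during $[t,s_\ell)$, and \eqref{eq:slow} gives
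\[
e^{-3L\epsilon}r_\ell\le\lambda_{a_\ell}(s_\ell)\le e^{3L\epsilon}r_\ell.
\]
Applying this for $\ell=1,\dots,k$ in turn shows that
\[
\prod_{\ell}\mathbf{1}(z_\ell\le e^{-3L\epsilon}r_\ell)\le X_a(t)\le\prod_{\ell}\mathbf{1}(z_\ell\le e^{3L\epsilon}r_\ell).
\]
Since $\cR$ depends only on the proposal times, the marks $z_\ell$ are still independent and uniform on $[0,\Lambda]$. Therefore $\E[X_a(t)\mid\cR]=(1+O(\epsilon))\,x_a(t)/\Lambda^k$. Combining the three estimates,
\[
\E[X_a(t)]=(1+O(\delta))\,\epsilon^kx_a(t)+O(\delta^{k+1}).
\]
The lemma follows because $\epsilon^kx_a(t)\le\delta^k$. \hfill\qedsymbol

\subsection{Averaging over time: Proof of Lemma \ref{lem:average}}
\label{app:average}

For a word $a$ of length $k\in\{2,3\}$, let $\xi_a(t):=X_a(t)-\E[X_a(t)\mid\cF_t]$. Split $\TT$ into three classes according to $t/\epsilon$ modulo $3$. Since $X_a(t)$ is $\cF_{t+3\epsilon}$-measurable, the $\xi_a(t)$ in one class form a sequence of at most $K$ martingale differences, each in $[-1,1]$. By Azuma's inequality \cite{azuma}, their sum exceeds $y$ in absolute value with probability at most $2e^{-y^2/(2K)}$. Take $y=\sqrt{8K\log n}$, so that this probability is at most $2n^{-4}$.

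A union bound over the three classes and the $n^2+n^3$ words shows that, with probability $1-o(1)$, we have $|\overline\xi_a|\le3y/K$ for every $a$. By Lemma \ref{lem:rate} we may also assume $\cE$, on which Lemma \ref{lem:pattern} applies at every $t\in\TT$. Since $k\le3$ and $K\sim T/(3\epsilon)$, we conclude that
\[
\bigl|\epsilon^{-k}\,\overline X_a-\overline x_a\bigr|
=O\left(\sqrt{\frac{\log n}{T\epsilon^5}}+(d\Lambda)^4\epsilon\right),
\]
which is $o(1)$ by \eqref{eq:regime}. \hfill\qedsymbol

\end{document}
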